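# When does adversarial training stop overfitting? – A random field viewpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, the best global minima of adversarial training on over-parameterized ReLU networks are known to have excess robust error of order $n\delta^d$, provided the radius $\delta$ is so small that the $n$ perturbation balls are disjoint. We determine how far this law extends and what replaces it. Let $\mu\asymp n\delta^d$ be the mean number of balls that one ball meets, and let $q<1/2$ be the noise rate. For separated classes we prove three results.

i) In dimension $d\ge3$, even the worst global minimum has expected excess robust error at most $C(e^{-c\mu}+e^{-c(1/2-q)^2n})$, with constants independent of $q$. This fails for $d\le2$.

ii) For uniform inputs and $d\ge3$, the best global minimum has expected excess robust error $(1+O(1/\mu))\,q(1-q)\mu e^{-(1-q)\mu}$. This holds for $\mu$ up to order $\log n$, uniformly over $1/2-q\gtrsim\sqrt{\mu/n}$.

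iii) As $d\to\infty$, the error of the best global minimum converges for every $\mu$ to an explicit curve with a single peak.

Robust overfitting of the best minima is thus confined to radii near the spacing of the sample. Beyond that scale, adversarial training removes label noise without any restriction on the size of the network.

## 1 Introduction

Adversarial training [17] defends a classifier against small perturbations of its input by solving

$$\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\ \max_{x'\in B(x_i)}\phi\big(y_if(x')\big).\tag{1.1}$$

Here $B(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le\delta\}$, and we take the hinge loss $\phi(t)=(1-t)_+$. Large networks trained in this way often fit the sample well while their robust test error stays high [24].

Shi, Liu, Cao and Suykens [26] asked how good the best global minimum of (1.1) can be. They consider separated classes whose labels are flipped with probability at most $1/2-\zeta$. They prove an upper bound of order $n\delta^d$ on the excess robust error, and a lower bound of order $\zeta n\delta^d$ times the Bayes error. The cause is that every global minimum memorizes each wrong label on a whole ball.

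These bounds suggest that a larger radius always does more harm. There are two reasons to look further.

- The analysis needs disjoint balls. The closest pair of inputs is at distance of order $n^{-2/d}$, so it covers only $n\delta^d=O(1/n)$. There the excess error is itself $O(1/n)$.
- Once balls overlap, fitting a wrong label may require giving up correct ones. Which labels are memorized is then decided by an optimization that couples the entire sample.

This leads to the following question.

> *How much label noise do the global minima of adversarial training memorize at a given radius, and what does it cost?*

The answer is governed by the overlap parameter $\mu=n(4\delta)^d/|\mathcal X|$. Our contributions are as follows.

- **Overfitting ends at constant overlap, whatever the noise rate.** For $d\ge3$, all global minima robustly agree with the Bayes rule outside a set of expected mass $C(e^{-c\mu}+e^{-c\zeta^2n})$. Both exponents are optimal up to constants. A majority vote among $\mu$ neighbours would need $\mu\gtrsim\zeta^{-2}$ to be accurate. Adversarial training needs only a large constant $\mu$.
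- **Upper and lower bounds with the same leading constant.** For uniform inputs we find the robust and the standard error of the best global minimum, for both small and large $\mu$.
- **The full curve in high dimension.** As $d\to\infty$ we obtain the best robust error for every $\mu$, including the location and height of its peak.

Section 2 reviews related work and Section 3 gives the setting. Section 4 treats fixed dimension, Section 5 treats high dimension, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Work

The closest work is [26], whose setting and bump construction we adopt. Interpolating noise is also known to harm robustness in classification [25, 19] and in regression [20]. Those lower bounds concern predictors that are required to fit the noisy labels. For overlapping balls, a global minimum of (1.1) need not fit them.

The optimal robust 0–1 error is the value of a matching or transport problem [2, 23, 29]. Its interpretation as perimeter regularization, its submodularity and its extremal minimizers are developed in [5]. Proposition 1 below collects finite-sample forms of these facts.

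Transport estimates have been used to separate overfitting from consistency for graph total variation [10]. Morris, Murray and Stinson [18] use them to locate the minimizers of a sample-based adversarial risk. They treat touching classes, which we do not. They assume a fixed non-degenerate distribution and, for $d\ge3$, that $(\log n/n)^{1/d}\lesssim\delta^{3/2}$. This makes $\mu$ polynomially large, whereas our bounds start at constant $\mu$ and are uniform in the noise rate.

The dimension also matters for random matchings [16, 27]. For $d\ge3$, two Poisson processes of equal intensity can be matched with distance tail $e^{-cr^d}$ [11]. Such results control the training error. They do not say which label a minimizer predicts, and they do not give sharp constants.

For this we treat a minimizer as a ground state in a random field. The random field Ising model with weak disorder is ordered exactly when $d\ge3$ [13, 12, 4, 1]. From Ding and Zhuang [8] we take the idea of reversing the disorder inside a contour, and from [6, 9] the coarse graining that controls its effect. Our problem has no boundary condition, so we must also show that a bias of order $n^{-1/2}$ selects the correct label.

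Our estimate for small clusters is in the spirit of [21], and the branching approximation in high dimension follows [22]. The limiting curve comes from the Karp–Sipser equations [14] and the matching formula of [3].

## 3 Problem settings and common assumptions

**Learning framework.** The samples $(x_i,y_i)$ are i.i.d. from $\rho$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subset[0,1]^d$. We write $\rho_X$ for the input marginal, $f_c$ for the Bayes rule, and $q(x)=\rho(y\ne f_c(x)\mid x)$. A sample is *clean* if $y_i=f_c(x_i)$ and *noisy* otherwise. All distances are in $\ell_\infty$.

**Common assumptions.** Fix $\Lambda\ge1$.

**Assumption 1 (regular marginal).** The density of $\rho_X$ on $\mathcal X$ lies in $[1/\Lambda,\Lambda]$.

**Assumption 2 (separated classes).** The sets $\{f_c=1\}$ and $\{f_c=-1\}$ are at distance at least $2\delta$. Each is a $\Lambda$-bi-Lipschitz image of $[0,1]^d$.

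**Assumption 3 (data quality).** $q(x)\le1/2-\zeta$ on $\mathcal X$, for some $\zeta>0$.

**Remark 1.** Compared with [26], we drop the smoothness of $q$ and the disjointness of the balls. We add the condition on the shape of the classes, which every convex body satisfies for some $\Lambda$.

Our exact results concern the **uniform model**. There $\rho_X$ is uniform on the two classes $[0,\frac13]^d$ and $[\frac23,1]^d$, the radius satisfies $\delta<1/6$, and $q(x)=q\in(0,1/2)$ is constant. We put $p=1-q$ and $\zeta=1/2-q$.

**Model formulation.** Let $\mathcal F$ be any class of continuous functions containing the ReLU networks with three hidden layers and width $2dn+C_{\mathcal X}$. The constant $C_{\mathcal X}$ depends only on the two classes. Every wider or deeper ReLU architecture qualifies. Let $\Delta$ be the set of global minima of (1.1).

**Errors.** With $\operatorname{sgn}0=1$, the robust error is
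$$\mathcal R^\delta(f)=\rho\{(x,y):\operatorname{sgn}f(x')\ne y\text{ for some }x'\in B(x)\}.$$
By Assumption 2, its minimum over all classifiers is the Bayes error $\mathcal R^0(f_c)$. The excess robust and standard errors are
$$\mathcal E^\delta(f)=\mathcal R^\delta(f)-\mathcal R^0(f_c),\qquad \mathcal E^0(f)=\mathcal R^0(f)-\mathcal R^0(f_c).$$

In fixed dimension, the constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $\Lambda$ unless indicated. Our proofs bound suprema and infima over $\Delta$ by measurable variables, so their expectations may be read as inner or outer expectations.

## 4 Main Results in Fixed Dimension

### 4.1 Notations and structure of the global minima

The *error set* of $f$ is $S=\{x\in\mathcal X:\operatorname{sgn}f(x)\ne f_c(x)\}$. Define
$$S^+=\{x\in\mathcal X:B(x)\cap S\ne\emptyset\},\qquad S^-=\{x\in\mathcal X:B(x)\subset S\}.$$
Then $\mathcal V(f)=\rho_X(S^+)$ is the robust error against noiseless labels. Conditioning on $x$ gives

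$$\mathcal E^\delta(f)=\int_{S^+\setminus S^-}(1-q)\,d\rho_X+\int_{S^-}(1-2q)\,d\rho_X\le\mathcal V(f).\tag{4.1}$$

Write $B_i=B(x_i)$. A clean sample is *fitted* if $B_i\cap S=\emptyset$, and a noisy sample is fitted if $B_i\subset S$. Let $H(S)$ count the samples that are not fitted.

The *conflict graph* joins a clean and a noisy sample when their balls meet. For a set $A$ of noisy samples with neighbourhood $N(A)$, define the *surplus* $\sigma(A)=|A|-|N(A)|$.

**Proposition 1.**

(a) The surplus has a smallest maximizer $A_*$, and $\sigma(A\cap A_*)\ge\sigma(A)$ for every $A$. The set $S_{\min}=\bigcup_{i\in A_*}B_i$ is the smallest minimizer of $H$. There is also a largest minimizer $S_{\max}$.

(b) Deleting a clean sample, or making it noisy, can only enlarge $S_{\min}$ and $S_{\max}$.

(c) The error set of every $f\in\Delta$ minimizes $H$. For all small $\tau>0$, some $f_\tau\in\Delta$ has its error set within distance $\delta+\tau$ of $\{x_i:i\in A_*\}$.

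*Proof.* (a) We have $\sigma(A\cup A')+\sigma(A\cap A')\ge\sigma(A)+\sigma(A')$. Hence maximizers are closed under intersection, and taking $A'=A_*$ gives the stated inequality.

Let $n_-$ be the number of noisy samples. If $S$ fits exactly the noisy samples in $A$, then $H(S)\ge n_--\sigma(A)$. Also $H(\bigcup_{i\in A}B_i)\le n_--\sigma(A)$. So $S_{\min}$ is a minimizer, and every minimizer fits $A_*$. Exchanging clean with noisy and $S$ with its complement gives $S_{\max}$.

(b) The function $H$ is submodular. Either operation replaces it by a function $H'$ such that $H'-H$ is non-increasing in $S$. For minimizers $S$ of $H$ and $S'$ of $H'$,
$$0\le H'(S\cup S')-H'(S')\le H(S\cup S')-H(S')\le H(S)-H(S\cap S')\le0.$$
Thus $S\cup S'$ minimizes $H'$ and $S\cap S'$ minimizes $H$.

(c) For continuous $f$, let $m_i=\min_{B_i}y_if$, and let $h(t)$ count the samples not fitted by $\operatorname{sgn}(f-t)$. Sample $i$ is counted when $t>m_i$ if $y_i=1$, and when $t\le-m_i$ if $y_i=-1$. So $h$ is left-continuous and
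$$\sum_i(1-m_i)_+\ge\int_{-1}^1h(t)\,dt\ge2\min H.$$
Equality throughout forces $h(0)=\min H$.

It remains to attain equality. Let clip denote projection onto $[-1,1]$. By universal approximation, some clipped one-hidden-layer network $f_0$ equals $f_c$ on $\mathcal X$. Put
$$f_\tau(x)=\operatorname{clip}\Big(f_0(x)+2\sum_{i\in A_*}y_i\Big(1-\frac1\tau\sum_{k=1}^d\big(|x^{(k)}-x_i^{(k)}|-\delta\big)_+\Big)_+\Big).$$
This network belongs to $\mathcal F$. For small $\tau$, compactness shows that its loss vanishes on $A_*$ and on the clean samples outside $N(A_*)$. Its loss is at most $2$ on each other sample, so the total is at most $2\min H$. ∎

### 4.2 Generalization analysis of all global minima

**Theorem 1 (upper bound for every global minimum).** Let $d\ge3$. Under Assumptions 1–3,
$$\mathbb E\sup_{f\in\Delta}\mathcal E^\delta(f)\le\mathbb E\sup_{f\in\Delta}\mathcal V(f)\le C\big(e^{-c\mu}+e^{-c\zeta^2n}\big).$$

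**Remark 2.**

1) Since the bound holds for all global minima, it is a learning guarantee for (1.1). The good minima in [26] are selected using knowledge of $\rho$.

2) The requirements on the radius and on the data quality are separate. For small $\varepsilon$, error $\varepsilon$ is reached once $\delta\ge C(\log(1/\varepsilon)/n)^{1/d}$ and $n\ge C\zeta^{-2}\log(1/\varepsilon)$.

3) Both terms are needed in the bound on $\mathcal V$. For the first, see Theorem 2. For the second, take the uniform model with $\zeta\le1/4$ and the same model with all labels reversed. The divergence between the two sample laws is at most $16\zeta^2n$. By the Bretagnolle–Huber inequality, every learner has $\mathbb E\mathcal V\ge\frac14e^{-16\zeta^2n}$ on one of them.

The condition $d\ge3$ cannot be removed.

**Proposition 2 (lower bound in low dimension).** Let $d\le2$. For every sufficiently large $\mu$ there is $q<1/2$ such that, in the uniform model with this $\mu$ and $q$ held fixed,
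$$\liminf_{n\to\infty}\mathbb E\inf_{f\in\Delta}\mathcal E^\delta(f)\ge\begin{cases}c/\mu,&d=1,\\ \exp(-C\mu^{2/3}),&d=2.\end{cases}$$

### 4.3 Exact error of the best global minima

**Theorem 2 (matching upper and lower bounds).** In the uniform model,
$$\mathbb E\inf_{f\in\Delta}\mathcal E^\delta(f)=(1+O(\varepsilon))\,pq\,\mu e^{-p\mu},$$
$$\mathbb E\inf_{f\in\Delta}\mathcal E^0(f)=(1+O(\varepsilon))\,2^{1-d}\zeta q\,\mu e^{-p\mu},$$
in each of the following cases.

(i) $\mu\le1$, with $\varepsilon=(\mu+\delta)/\zeta$.

(ii) $d\ge3$, $1\le\mu\le\frac{\log n}{2d}$ and $\zeta^2n\ge K\mu$, with $\varepsilon=1/\mu$. The constant $K$ depends only on $d$.

The networks $f_\tau$ attain both upper bounds as $\tau\to0$.

**Remark 3.**

1) Case (i) identifies the constant in the linear law of [26]. For fixed $q$, it also extends that law from $\mu=O(1/n)$ to small constant $\mu$. Case (ii) shows that the law extends no further.

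2) The factor $qe^{-p\mu}$ is the fraction of samples that are noisy and have no conflict. Every global minimum must memorize these. To leading order, the best one memorizes nothing else, even when almost half the labels are wrong.

3) The ratio of robust to standard excess error is asymptotically $2^{d-1}p/\zeta$ at both ends of the curve. The robust generalization gap of [26] therefore persists after both errors have become exponentially small.

## 5 Main Results in High Dimension

Theorem 2 does not resolve the peak, and its constants depend on $d$. In high dimension we can compute the whole curve.

**Theorem 3 (the robust overfitting curve).** Fix $q\in(0,1/2)$ and $\mu>0$. The equation
$$s=q\mu\exp(-p\mu e^{-s})\tag{5.1}$$
has exactly one solution $s\in(0,1)$. In the uniform model, if $d\to\infty$ and $d\delta\to0$ with this value of $\mu$, then
$$\mathbb E\inf_{f\in\Delta}\mathcal E^\delta(f)\longrightarrow p\,(1-e^{-s}).$$
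As a function of $\mu$, the limit is first strictly increasing and then strictly decreasing. Its maximum is $p(1-e^{-\bar s})$, attained at $\mu=e^{\bar s}/p$, where $\bar s\in(0,1)$ solves $\bar se^{-\bar s}=q/(ep)$.

**Remark 4.**

1) The limit is asymptotic to $pq\mu e^{-p\mu}$ both as $\mu\to0$ and as $\mu\to\infty$, in agreement with Theorem 2.

2) For small $q$, the peak has height about $q/e$ and lies near $\mu=1$. As $q\to1/2$, its height tends to $(1-1/e)/2$ and its location tends to $2e$.

3) The expected standard excess error of $S_{\min}$ is at most $2^{-d}\mu$. So the best minima are asymptotically Bayes optimal on unperturbed inputs, while their robust excess error stays positive.

## 6 Conclusion

For the best global minima, the cost of label noise grows linearly in $n\delta^d$ only until a typical ball meets a constant number of others. In dimension at least three it then decays exponentially, for every global minimum, at a rate that does not deteriorate as the labels become noisier.

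These results concern global minima and separated classes. They do not describe the minima found by gradient methods. The decaying part of the curve also requires $n\gtrsim|\mathcal X|(4\delta)^{-d}$. Whether Theorem 1 has a version with constants independent of the dimension remains open.

# Appendix

## A Proof of Main Results in Section 4

### A.1 Proof of Theorem 1

The minimization of $H$ splits over the two classes. We work in one class $Q$ and assume $f_c=1$ there. Let $n_Q$ be the number of samples in $Q$, and let $g$ be the classifier with error set $S_{\max}$. For a labelling $\omega$, let $F(\omega)$ be the largest number of samples in $Q$ that can be fitted. Changing one label changes $F$ by at most one.

Under $\mathbb P_t$, the inputs keep their law, and the labels in $Q$ are independently $+1$ with probability $1/2+t$. We first show that under $\mathbb P_0$ the decision boundary has only small components. We then show that a small bias $t$ selects the label $+1$.

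**Cells.** Let $M=2^J$ be the least power of two with $M\ge\Lambda/\delta$. Divide $[0,1]^d$ into $M^d$ equal closed cubes. Their images in $Q$ are *cells*, indexed by $V=\{1,\dots,M\}^d$. Two indices are adjacent if their $\ell_\infty$ distance is one, and connectivity refers to this adjacency.

Each cell has diameter at most $\delta$. Points within distance $\delta$ lie in cells whose indices are within distance $w=\lceil2\Lambda^2\rceil+1$. Put $\nu=n/M^d\asymp\mu$. The expected number $\nu_z$ of samples in cell $z$ lies in $[c_0\nu,C_0\nu]$. We assume throughout that $\nu$ exceeds a large constant.

Let $N_z^\pm$ count the samples with label $\pm1$ in cell $z$. For $\Gamma\subset V$, put
$$\operatorname{dev}(\Gamma)=\sum_{z\in\Gamma}\big(|N_z^+-\nu_z/2|+|N_z^--\nu_z/2|\big).$$
Bernstein's inequality and a union bound over the signs give
$$\mathbb P_0\big(\operatorname{dev}(\Gamma)\ge\epsilon\nu|\Gamma|\big)\le4^{|\Gamma|}e^{-c\epsilon^2\nu|\Gamma|},\qquad0<\epsilon\le1.\tag{A.1}$$

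**Contours.** A cell has *spin* $\pm1$ if $g\equiv\pm1$ on it, and spin $0$ otherwise. Adjacent cells intersect, so they cannot have opposite nonzero spins.

Let $Z$ be the set of cells of spin $0$, and let $T$ be its $w$-neighbourhood in $V$. If $z\notin T$, all cells within distance $w$ of $z$ have the same nonzero spin. A *contour* is a component of $T$. Every contour $\Gamma$ satisfies $|\Gamma\cap Z|\ge(2w+1)^{-d}|\Gamma|$.

The ball of a sample contains its cell, so the label of a fitted sample equals the spin of its cell. Hence, for every $\Gamma\subset V$,
$$\sum_{z\in\Gamma}N_z^+-\#\{\text{samples in }\Gamma\text{ fitted by }g\}\ge\tfrac12c_0\nu|\Gamma\cap Z|-\operatorname{dev}(\Gamma).\tag{A.2}$$

We need a standard connectivity fact, whose proof follows [28].

**Lemma 1.** If $W$ and $V\setminus W$ are connected, then the cells of $W$ adjacent to $V\setminus W$ form a connected set.

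*Proof.* The triangles generate the cycle space of $V$ modulo two. Indeed, unit cubes are cliques, and the unit squares generate the cycles of the axis-parallel grid.

Suppose the set splits into nonempty, non-adjacent parts $W_1,W_2$. Every triangle contains an even number of edges from $W_1$ to $V\setminus W$, and hence so does every cycle. By connectivity, some cycle leaves $W$ once, from $W_1$, and returns once, into $W_2$. It contains exactly one such edge, a contradiction. ∎

For $U\subset V$, let $\omega^U$ be $\omega$ with all labels in the cells of $U$ reversed.

**Lemma 2 (removing a contour).** For every contour $\Gamma$, some union $U$ of components of $V\setminus\Gamma$ satisfies
$$F(\omega^U)-F(\omega)\ge c_1\nu|\Gamma|-\operatorname{dev}(\Gamma),\qquad c_1=\tfrac12c_0(2w+1)^{-d}.$$

*Proof.* Let $W$ be a component of $V\setminus\Gamma$. Its cells adjacent to $\Gamma$ are outside $T$ and, by Lemma 1, form a connected set. They therefore share a spin $\chi_W\in\{-1,1\}$. Every cell of $W$ within distance $w$ of $\Gamma$ is within distance $w$ of one of them, so it also has spin $\chi_W$.

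Let $U$ be the union of the components with $\chi_W=-1$. Assign each point of $Q$ to one cell containing it. Define $g'=1$ on $\Gamma$ and $g'=\chi_Wg$ on each $W$. Then $g'=1$ at all points assigned to cells within distance $w$ of $\Gamma$. In particular, $g'$ fits all positive samples in $\Gamma$.

Now take a sample in $W$ fitted by $g$. If its ball is assigned entirely to $W$, then $g'$ fits its new label. Otherwise its cell is within distance $w$ of $\Gamma$, so its new label is $+1$. On the part of its ball assigned to $W$ we have $g'=1$. The rest is assigned to cells within distance $w$ of $\Gamma$, where again $g'=1$.

Thus no fitted sample outside $\Gamma$ is lost, and (A.2) finishes the proof. ∎

Let $\mathcal U(o,m)$ consist of all unions of components of $V\setminus\Gamma$, as $\Gamma$ ranges over connected sets of $m$ cells containing $o$. The next lemma adapts the argument of [6, 9, 8], and it is where we use $d\ge3$.

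**Lemma 3 (effect of reversing labels).**
$$\mathbb P_0\Big(\max_{U\in\mathcal U(o,m)}F(\omega^U)-F(\omega)\ge\tfrac12c_1\nu m\Big)\le e^{-c\nu m^{1/4}}.$$

*Proof.* Write $Y_U=F(\omega^U)$. Note that $Y_V=Y_\emptyset$.

*Increments.* Condition on the inputs and on the labels outside $U\triangle U'$. Reversing the remaining $N$ labels exchanges $Y_U$ and $Y_{U'}$. So their difference has conditional mean zero, and each label changes it by at most two. Its conditional moment generating function is therefore at most $e^{\lambda^2N/2}$. Averaging over the binomial variable $N$ gives
$$\mathbb E_0e^{\lambda(Y_U-Y_{U'})}\le e^{C_0\lambda^2\nu|U\triangle U'|},\qquad|\lambda|\le1.\tag{A.3}$$

*Coarse graining.* For a box $D$ with sides at most $\ell$, let $\partial_DU$ be the set of axis-parallel edges in $D$ with exactly one endpoint in $U$. Joining pairs of cells one coordinate at a time gives
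$$\min(|D\cap U|,|D\setminus U|)\le2\ell|\partial_DU|.\tag{A.4}$$

Take $U\in\mathcal U(o,m)$ with its set $\Gamma$. Every edge of $\partial_VU$ has an endpoint in $\Gamma$, so there are at most $2dm$ such edges. Let $U_j$ be the union of the dyadic blocks of side $2^j$ that are more than half filled by $U$. Then $U_0=U$, and (A.4) gives $|U_j\triangle U_{j+1}|\le C2^jm$.

Consider two blocks that share a face, exactly one of which lies in $U_j$. By (A.4), their union contains at least $2^{j(d-1)}/8$ edges of $\partial_VU$. Since $d\ge3$, there are at most $k_j=C_1m4^{-j}$ such pairs. Each pair meets $\Gamma$, and the pairs determine $U_j$ up to complementation.

*Counting.* Traverse $\Gamma$ from $o$ by a walk of length at most $2m$. Encode each pair by the first cell at which the walk meets it and by one of $2d$ directions. The displacements between consecutive recorded cells have total length at most $2m$. For $0<\theta\le1$, the number of such sequences of $k$ displacements is at most
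$$e^{2m\theta}\Big(\sum_{v\in\mathbb Z^d}e^{-\theta\|v\|_\infty}\Big)^k\le e^{2m\theta}(C/\theta)^{dk}.$$
Take $\theta=4^{-j}$. When $k_j\ge1$, it follows that $(U_j,U_{j+1})$ takes at most $\exp(C(j+1)m4^{-j})$ values.

*Chaining.* Let $j_*$ be the first $j$ with $k_j<1$ or $j=J$. Then $U_{j_*}\in\{\emptyset,V\}$, so
$$Y_U-Y_\emptyset=\sum_{j<j_*}(Y_{U_j}-Y_{U_{j+1}}).$$
Apply (A.3) with $\lambda=c2^{-5j/4}$. A given increment exceeds $c_1\nu m2^{-j/4}/14$ with probability at most $\exp(-c\nu m2^{-3j/2})$. For large $\nu$, this absorbs the number of values of $(U_j,U_{j+1})$.

The thresholds sum to less than $c_1\nu m/2$. For $j<j_*$ we have $m2^{-3j/2}\ge cm^{1/4}$, and $j_*\le C\log(2m)$. Summing over $j$ proves the lemma. ∎

Say that a contour $\Gamma$ *shades* a cell $z$ if $\operatorname{dist}(z,\Gamma)\le|\Gamma|$. Let $E_z(R)$ be the event that some contour with at least $R$ cells shades $z$. Let $E$ be the event that $n_Q<c_0n/2$ or that more than $n_Q/20$ samples lie in shaded cells.

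**Lemma 4.** For each $R\ge1$ there is $c_R>0$ such that, for $\nu$ large in terms of $R$,
$$\mathbb P_0(E_z(R)\cup E)\le C\big(e^{-c\nu R^{1/4}}+e^{-c_Rn}\big).$$
The constants $c,C$ do not depend on $R$.

*Proof.* At most $C^m$ connected sets of size $m$ contain a given cell. By (A.1) and Lemmas 2 and 3, that cell lies in a contour of size $m$ with probability at most $2e^{-c\nu m^{1/4}}$. Hence
$$\mathbb P_0(E_z(R))\le\sum_{m\ge R}2(2m+1)^de^{-c\nu m^{1/4}}\le Ce^{-c'\nu R^{1/4}}.$$
By Markov's inequality, outside an event of probability $Ce^{-c'\nu R^{1/4}}$, the contours of size at least $R$ shade at most $c_0|V|/(100C_0)$ cells.

Suppose also that $\operatorname{dev}(V)\le\epsilon n$. Since $g$ fits at least as many samples as the constant $+1$, inequality (A.2) with $\Gamma=V$ gives $|Z|\le C\epsilon|V|$. So the contours of size less than $R$ shade at most $CR^d\epsilon|V|$ cells.

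The shaded cells then contain at most $(c_0/100+CR^d\epsilon)n$ samples, while $n_Q\ge(c_0-\epsilon)n$. For small $\epsilon=\epsilon(R)$, the event $E$ therefore fails. Finally, (A.1) bounds the probability that $\operatorname{dev}(V)>\epsilon n$ by $e^{-c_Rn}$. ∎

Let $F^\pm$ be the largest number of samples in $Q$ fitted by a classifier that equals $\pm1$ on the balls of at least $19n_Q/20$ of them. This constraint does not involve the labels.

**Lemma 5 (selecting the label).** Conditionally on the inputs, $\mathbb P_t(F^-\ge F^+)\le e^{-t^2n_Q/2}$ for $0\le t\le1/4$.

*Proof.* Put $\varphi(t)=\mathbb E_tF^+$. By symmetry, $\mathbb E_tF^-=\varphi(-t)$.

Fix a classifier attaining $F^+$, and change one label from $-1$ to $+1$. If the classifier is $+1$ on that sample's ball, it gains one fitted sample. Otherwise it loses at most one, and this case concerns at most $n_Q/20$ samples. Russo's formula therefore gives, for $|t|\le1/4$,
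$$\varphi'(t)\ge\frac{\mathbb E_t\#\{i:x_i\in Q,\ y_i=-1\}-n_Q/10}{1/2-t}\ge\frac{n_Q}2.$$
Thus $\mathbb E_t(F^+-F^-)\ge tn_Q$. Each label changes $F^+-F^-$ by at most two, and McDiarmid's inequality completes the proof. ∎

Let $\bar T$ be the $w$-neighbourhood of the cells meeting $S_{\max}$. It is the union of $T$ and the cells of spin $-1$, and it contains every cell meeting $S_{\max}^+$. Let $D_z(R)$ be the event that $z$ lies in a component of $\bar T$ of diameter at least $R-1$.

**Lemma 6 (error regions are small).** Let $d\ge3$ and $R\ge1$. Under Assumptions 1–3, for $\mu$ large in terms of $R$,
$$\mathbb P(D_z(R))\le C\big(e^{-c\mu R^{1/4}}+e^{-c_R\zeta^2n}\big),$$
where $c,C$ do not depend on $R$.

*Proof.* We first show that
$$D_z(R)\subset E_z(R)\cup E\cup\{F^-\ge F^+\}.\tag{A.5}$$
Suppose $D_z(R)$ occurs, with component $\mathcal K\ni z$.

*Case 1: some unshaded cell $z'$ has spin $+1$.* Then $z'\notin\bar T$. Let $W$ be its component in $V\setminus\mathcal K$. By Lemma 1 applied to $V\setminus W$, the cells of $\mathcal K$ adjacent to $W$ form a connected set. Each has a neighbour outside $\bar T$, and that neighbour has spin $+1$. So none of these cells has spin $-1$. They thus lie in $T$, and hence in a single contour $\Gamma$.

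Let $D$ be the bounding box of $\Gamma$. All its cells are shaded by $\Gamma$, so $z'\notin D$. Its sides are at most $|\Gamma|<\operatorname{dist}(z',\Gamma)<M$. Therefore $V\setminus D$ is a union of coordinate hyperplanes with at least one in each direction, and so it is connected.

Since $V\setminus D$ contains $z'$ and avoids $\Gamma$, it lies in $W$. Hence $\mathcal K\subset D$. It follows that $|\Gamma|\ge R$ and that $\Gamma$ shades $z$.

*Case 2: all unshaded cells have spin $-1$.* These cells are outside $T$, so $g=-1$ on the balls of their samples. Unless $E$ occurs, we get $F^-=F\ge F^+$. This proves (A.5).

Put $\gamma=\min(c\nu R^{1/4},c_Rn)$, with the constants of Lemma 4, and let $t=\min(\zeta/2,\sqrt{\gamma/(8n)})$. We can pass from the true law to $\mathbb P_t$ by making additional samples noisy. Proposition 1(b) therefore gives $\mathbb P(D_z(R))\le\mathbb P_t(D_z(R))$.

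Since $\mathbb E_0(d\mathbb P_t/d\mathbb P_0)^2\le e^{4t^2n}$, Lemma 4 and Cauchy–Schwarz give $\mathbb P_t(E_z(R)\cup E)\le Ce^{-\gamma/4}$. Outside $E$ we have $n_Q\ge c_0n/2$. By (A.5) and Lemma 5,
$$\mathbb P(D_z(R))\le Ce^{-\gamma/4}+e^{-c_0t^2n/4}.$$
This is the claim after adjusting the constants. ∎

*Proof of Theorem 1.* For bounded $\mu$, enlarge $C$. Otherwise, Proposition 1 gives $\mathcal V(f)\le\rho_X(S_{\max}^+)$ for all $f\in\Delta$. A cell $z$ meets $S_{\max}^+$ only if $D_z(1)$ occurs. Apply Lemma 6 in both classes and use (4.1). ∎

### A.2 Proof of Theorem 2

From now on we work in the uniform model and measure length in units of $4\delta$. A unit of volume then has mass $\mu/n$. Put
$$a=p\mu,\qquad b=q\mu,\qquad \Box(A)=A+[-\tfrac12,\tfrac12]^d,$$
where we identify samples with their inputs. The neighbours of a noisy set $A$ are the clean samples in $\Box(A)$. Since the classes are convex,
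$$S_{\min}^+=\Box(A_*)\cap\mathcal X,\qquad\Box(S^-)\cap\mathcal X\subset S^+.\tag{A.6}$$

**Lemma 7 (small clusters).** Let $d\ge3$, $R\ge1$, $b\le a$ and $a\ge1$. Take independent Poisson processes of clean and noisy points with intensities $a$ and $b$, and add a noisy point at $0$. With probability at least $1-C_Re^{-a}/a$, no noisy set $A\subset[-R,R]^d$ satisfies $0\in A$, $|A|\ge2$ and $\sigma(A)\ge1$.

*Proof.* For such a set write $|A|=j+1$ and $t=\max_{x\in A}\|x\|_\infty$. The set $\Box(A)$ contains at most $j$ clean points. Put $C_2=e^2(4d)^d$ and $\beta=1/(2C_2)$. We consider three cases, with $\epsilon\in(0,1/2)$ chosen in the second.

*Case 1: $t\le\epsilon$ and $j\le\beta a$.* Here $|\Box(A)|\ge1+t$. Use $\mathbb P(\operatorname{Poi}(\lambda)\le j)\le\theta^{-j}e^{-\lambda(1-\theta)}$ with $\theta=j/a\le1/2$. By the Mecke formula, the expected number of such sets with a given $j$ is at most
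$$\frac{b^j}{j!}\Big(\frac{ea}j\Big)^je^{-a}\int_{\mathbb R^{dj}}e^{-a\|v\|_\infty/2}\,dv=\frac{b^j}{j!}\Big(\frac{ea}j\Big)^je^{-a}\Big(\frac4a\Big)^{dj}(dj)!.$$
This is at most $e^{-a}\big(C_2(j/a)^{d-2}\big)^j$. Since $d\ge3$, the sum over $1\le j\le\beta a$ is at most $4C_2e^{-a}/a$.

*Case 2: $t\le\epsilon$ and $j>\beta a$.* The cube $[-\epsilon,\epsilon]^d$ then contains more than $\beta a$ points of the noisy process. For small $\epsilon$, this has probability at most $(e(2\epsilon)^d/\beta)^{\beta a}\le e^{-2a}$.

*Case 3: $t>\epsilon$.* Let $A_h$ be the union of the cubes of a grid of mesh $h$ that meet $A$. Put $\ell=1-2h$ and $G_h=A_h+[-\ell/2,\ell/2]^d\subset\Box(A)$. Write $|A_h|=r^d$. The Brunn–Minkowski inequality and the condition $t>\epsilon$ give, for small $h$,
$$|G_h|\ge\max\{(r+\ell)^d,\ \ell^{d-1}(\ell+\epsilon)\}.$$

Choose $r_0>0$ with $\sqrt{1+\epsilon}-r_0^{d/2}>1$. For $r\le r_0$, use the second bound. For $r\ge r_0$, use the first, noting that $(r+\ell)^{d/2}-r^{d/2}$ increases in $r$ and that $(r_0+1)^{d/2}-r_0^{d/2}>1$. For a small fixed $h$ we obtain $\sqrt{|G_h|}-\sqrt{|A_h|}\ge1+\kappa$, with $\kappa>0$ depending only on $d$.

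The noisy process has at least as many points in $A_h$ as the clean process has in $G_h$. For a fixed $A_h$, Chernoff's bound gives this event probability at most
$$\exp\Big(-\big(\sqrt{a|G_h|}-\sqrt{b|A_h|}\big)^2\Big)\le e^{-(1+\kappa)a}.$$
There are at most $C_R$ possible sets $A_h$. ∎

For an integer $k\ge1$, the *tube* at $x$ is $x+[-\frac k2,\frac k2]\times[-\frac12,\frac12]^{d-1}$.

**Lemma 8 (cost of one memorized ball).** Suppose $x\in S^-$ and its tube lies in $\mathcal X$. Suppose also that either $2\zeta k\ge1$, or every connected subset of $S^+$ containing $x$ has diameter less than $(k-1)/2$. Then the tube contributes at least $p\mu/n$ to $\mathcal E^\delta$ in (4.1).

*Proof.* For $u\in\Box(x)$, put $u_j=u\pm je_1/2$ for $0\le j<k$, using the sign of the first coordinate of $u-x$. These translates tile the tube. By (A.6), $u_0\in S^+$, and $u_j\in S^-$ implies $u_{j+1}\in S^+$.

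If some $u_j$ is outside $S^-$, the first such point lies in $S^+\setminus S^-$, where the integrand is $p$. Otherwise the integrands along the chain sum to $2\zeta k$, and the polygonal path $x,u_0,\dots,u_{k-1}$ lies in $S^+$. This path has diameter at least $(k-1)/2$, so the hypothesis gives $2\zeta k\ge1$.

In both cases the sum along the chain is at least $p$. Integrate over $u$. ∎

*Proof of Theorem 2.* Letting $\tau\to0$ in Proposition 1(c) gives
$$\inf_\Delta\mathcal E^\delta\le p|A_*|\frac\mu n,\qquad\inf_\Delta\mathcal E^0\le2\zeta\,2^{-d}|A_*|\frac\mu n.\tag{A.7}$$

Call a noisy sample *isolated* if it has no neighbour. Such samples belong to $A_*$. Suppose $G$ is a set of isolated samples with disjoint tubes, each satisfying the hypotheses of Lemma 8 for every minimizer $S$. Then the reverse inequalities to (A.7) hold with $|G|$ in place of $|A_*|$. It therefore suffices to prove
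$$\mathbb E|A_*|\le(1+C\varepsilon)qne^{-a},\qquad\mathbb E|G|\ge(1-C\varepsilon)qne^{-a}.\tag{A.8}$$

*Case (i).* The first bound follows from $\mathbb E|A_*|\le qn$. For the second, take $k=\lceil1/(2\zeta)\rceil$. Let $G$ consist of the noisy samples whose tube lies in $\mathcal X$ and whose tube, dilated by two, contains no other sample. A union bound gives $\mathbb E|G|\ge qn(1-Ck(\mu+\delta))$.

*Case (ii).* For bounded $\mu$, (A.8) is trivial, so let $\mu$ be large. Choose an integer $R$, and then $K$, so that the bound in Lemma 6 is at most $Ce^{-4\mu}$ even with $\zeta/2$ in place of $\zeta$.

Call a sample *confined* if $D_z(R)$ fails for its cell $z$. Every connected subset of $S_{\max}^+$ containing a confined sample has diameter at most $R$.

Given that sample 1 is noisy, the probability that it is not confined is non-decreasing in $q$, by Proposition 1(b). To bound it, we may thus replace $q$ by $\max(q,1/4)$, which at most halves $\zeta$. With $N_z=N_z^++N_z^-$, Cauchy–Schwarz bounds this conditional probability by
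$$\frac4n\sum_z\mathbb E\big[N_z\mathbf 1_{D_z(R)}\big]\le C\max_z\mathbb P(D_z(R))^{1/2}\le Ce^{-2\mu}.$$

Put $k=2R+2$. The window $x_1+[-k-1,k+1]^d$ lies in $\mathcal X$ except with probability $C\delta$. When it does, the other samples in the window are within total variation distance $C\mu/n$ of the Poisson processes of Lemma 7. The condition $\mu\le\log n/(2d)$ gives $\delta+\mu/n\le C\mu e^{-2\mu}$. Each of these three error terms is therefore $O(e^{-a}/\mu)$.

For the upper bound, link two members of $A_*$ if they have a common neighbour. The surplus is additive over the resulting components. By minimality of $A_*$, each component $A$ has $\sigma(A)\ge1$. Also $\Box(A)\cap\mathcal X$ is a connected subset of $S_{\max}^+$.

So a confined member of $A_*$ is either isolated or lies in a set of the kind excluded by Lemma 7. In the Poisson model, isolation has probability $e^{-a}$. This proves the first part of (A.8).

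For the lower bound, let $G$ consist of the confined isolated samples whose window lies in $\mathcal X$ and which have no other isolated sample within distance $k$. Their tubes are disjoint, and Lemma 8 applies. In the Poisson model, the probability of being isolated with another isolated point within distance $k$ is at most
$$b\int_{\|v\|_\infty\le k}e^{-a(1+\min(1,\|v\|_\infty))}\,dv\le Ca^{1-d}e^{-a}.$$
This proves the second part of (A.8). ∎

### A.3 Proof of Proposition 2

Take clean and noisy Poisson processes, each of intensity $\mu/2$, in a cube of side $L+2$. Let $\pi$ be the probability that some noisy set $A$ has $\sigma(A)\ge1$ and $\Box(A)$ inside the cube. We first show that the limit inferior in the proposition is at least $c\pi^2/L^d$.

For large $n$, pack $\mathcal X$ with at least $cn/(\mu L^d)$ boxes, each made of two such cubes. Call a box *frustrated* if its first cube contains such a set, and its second contains one with clean and noisy exchanged. For $q$ close enough to $1/2$ and $n$ large, this has probability at least $\pi^2/2$.

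By Proposition 1(a), a set of positive surplus meets $A_*$. Together with the symmetric statement for clean sets, this shows that every minimizer takes both labels in a frustrated box. The box therefore contains a point of the decision boundary. All points of the box at distance less than $1/4$ from it lie in $S^+\setminus S^-$. By (4.1), each frustrated box contributes at least $c\mu/n$, which proves the claim.

For $d=1$, take $L=\lceil\mu\rceil$, and let $A$ consist of the noisy points in the middle interval of length $L$. Then $\sigma(A)$ is at least a difference of independent Poisson variables with means $\mu L/2$ and $\mu(L+1)/2$. The central limit theorem gives $\pi\ge c$.

For $d=2$, index the unit squares of the middle $L\times L$ square by $z$. Define the norm
$$\|\xi\|_*=\max_{U\ne\emptyset}\frac{|\sum_{z\in U}\xi_z|}{|\partial U|},$$
where $\partial U$ is the nearest-neighbour edge boundary in $\mathbb Z^2$. We use two published facts.

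- For i.i.d. standard Gaussian coordinates $g_z$ and $L\ge7$, one has $\mathbb E\|g\|_*\ge c(\log L)^{3/4}$ [7, Theorem 1.6].
- Suppose $\xi,\xi'$ each have independent symmetric coordinates, and $\mathbb P(|\xi'_z|>t)\le C\,\mathbb P(|\xi_z|>t)$ for all $z$ and $t>0$, with $C\ge1$. Then $\mathbb E\|\xi'\|\le C\,\mathbb E\|\xi\|$ for every norm [15, Lemma 4.6].

Let $\xi_z$ be the noisy count minus the clean count in square $z$. Stirling's formula gives $\mathbb P(|\xi_z|>t)\ge ce^{-Ct^2/\mu}$ for all $t>0$. Hence
$$\mathbb E\|\xi\|_*\ge c\sqrt\mu(\log L)^{3/4}\ge14\mu\qquad\text{for }L=\lceil\exp(C\mu^{2/3})\rceil.$$

Also $\mathbb E\|\xi\|_*^2\le L^4\mu$. By the Paley–Zygmund inequality and symmetry, with probability at least $L^{-4}/2$ some $U\neq\emptyset$ has $\sum_{z\in U}\xi_z\ge7\mu|\partial U|$.

At most $6|\partial U|$ squares outside $U$ touch it. Except with probability $(L+2)^2e^{-c\mu}$, every square holds at most $\mu$ clean points. When both events occur, the noisy points in $U$ have positive surplus. Thus $\pi\ge L^{-4}/4$ for large $\mu$, and $c\pi^2/L^2\ge\exp(-C\mu^{2/3})$. ∎

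## B Proof of Main Results in Section 5

### B.1 Preliminary lemmas

We keep the notation of Appendix A.2. Define
$$\psi(a,s)=b\exp(-ae^{-s})+a(1+s)e^{-s}-a,\qquad\Psi(a)=\max_{0\le s\le b}\psi(a,s).$$

**Lemma 9.** Equation (5.1) has a unique solution in $(0,1)$, and this solution is the unique maximizer of $\psi(a,\cdot)$. As a function of $\mu$, it strictly increases until $\mu=e^{\bar s}/p$, where it equals $\bar s$, and then strictly decreases.

*Proof.* With $u=ae^{-s}$, equation (5.1) is equivalent to
$$se^{-s}=\frac qp\,ue^{-u},\qquad\mu=\frac{ue^s}p.$$
Each $u>0$ determines a unique $s\in(0,1)$ through the first equation. This $s$ increases for $u<1$ and decreases for $u>1$.

Moreover $su<1$. This is clear for $u\le1$. For $u>1$, the inequality $2\log u<u-1/u$ gives $ue^{-u}<u^{-1}e^{-1/u}$, so $s<1/u$. Consequently
$$\frac{d\log\mu}{du}=\frac{1-su}{u(1-s)}>0.$$
Thus $u\mapsto\mu$ is an increasing bijection of $(0,\infty)$. This proves the claims on uniqueness and monotonicity.

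Next, $\partial_s\psi=u(be^{-u}-s)$ is positive at $0$ and negative at $b$. So every maximizer solves (5.1), and the second-order condition gives $su\le1$. At any solution,
$$\log(su)+\sqrt{(u-s)^2+4su}=\log(ab),\qquad\psi=\log(ab)-a+su-\log(su).$$
Hence, among solutions with $su\le1$, a larger $|u-s|$ means a smaller $su$ and a larger $\psi$.

Suppose a maximizer has $s\ge1$, so that $u\le1$. Since $a>b$,
$$b\exp(-ae^{-u})<a\exp(-be^{-u})=u.$$
So (5.1) has a solution $s_1<u$, and $u_1=ae^{-s_1}>be^{-u}=s$. Then $u_1-s_1>s-u\ge0$, which gives $s_1u_1<su$ and a larger value of $\psi$. This is a contradiction. ∎

Let $\mathbb T(a,b)$ be the two-type Galton–Watson tree in which a noisy vertex has $\operatorname{Poi}(a)$ clean children and a clean vertex has $\operatorname{Poi}(b)$ noisy children. We use the following case of the bipartite matching formula of Bordenave, Lelarge and Salez.

**Lemma 10 ([3]).** Suppose finite bipartite graphs converge locally to $\mathbb T(a,b)$. Then the fraction of noisy vertices missed by a maximum matching converges to $\Psi(a)/b$.

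By the deficiency form of Hall's theorem, the number of missed noisy vertices equals $\max\sigma$.

**Lemma 11.** Let $d\to\infty$ and $d\delta\to0$. Suppose the numbers of clean and noisy samples per unit volume converge to $a'>0$ and $b$. Let $x$ be uniform on $\mathcal X$, and let $v,v'$ be independent uniform points of $\Box(x)$.

To any fixed depth, the conflict graph explored from an extra vertex at $x$ converges in law to $\mathbb T(a',b)$. The graphs explored from extra vertices at $v,v'$ converge to two independent copies. The conflict graph itself converges locally in probability to $\mathbb T(a',b)$.

*Proof.* An exploration to depth $k$ stays within distance $k+1$ of $x$. This window lies in $\mathcal X$ with probability $1-O_k(d\delta)$, and its mass tends to zero. We may therefore replace the samples in it by Poisson processes, at a total variation cost $o(1)$.

Breadth-first exploration is then a branching random walk with Poisson offspring and uniform steps in $[-\frac12,\frac12]^d$. The only change is that children landing in a region already searched for their type are discarded.

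In the unmodified walk, two particles that are not parent and child differ by a sum of at least two independent steps. They are within distance $1/2$ with probability at most $(3/4)^d$. The number of particles is tight, so with probability tending to one there are no discards and no extra edges. This also covers $v,v'$, regarded as two children of $x$.

Finally, two independent uniform roots have disjoint windows with probability tending to one. Local frequencies therefore have vanishing variance. ∎

### B.2 Proof of Theorem 3

Lemma 9 gives all the claims except the limit. Let $s$ be the solution of (5.1) in $(0,1)$.

**Upper bound.** Condition on the numbers $n_+$ and $n_-$ of clean and noisy samples. It suffices to treat sequences with $n_-/n\to q$. Let $D(m)=\mathbb E\max\sigma$ when there are $m$ clean and $n_-$ noisy samples.

A new clean sample lowers $\max\sigma$ by one exactly when it has a neighbour in $A_*$. Otherwise it leaves $\max\sigma$ unchanged. Hence $D(m)-D(m+1)$ equals $\mathbb E\rho_X(S_{\min}^+)$ computed with $m$ clean samples. By Proposition 1(b), this is non-increasing in $m$.

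With $j=\lfloor\epsilon n/\mu\rfloor$, Lemmas 10 and 11 therefore give
$$\mathbb E\rho_X(S_{\min}^+)\le\frac{D(n_+-j)-D(n_+)}j\longrightarrow\frac{\Psi(a-\epsilon)-\Psi(a)}\epsilon.$$
The maximizer of $\psi(a,\cdot)$ is unique, so the envelope theorem gives $\Psi'(a)=\partial_a\psi(a,s)=e^{-s}-1$.

By Proposition 1(c) and (A.6), $\inf_\Delta\mathcal E^\delta\le p\,\rho_X(S_{\min}^+)$. Letting $\epsilon\to0$ yields
$$\limsup\mathbb E\inf_\Delta\mathcal E^\delta\le p(1-e^{-s}).$$

**Lower bound.** Call a noisy sample *$k$-forced* if it is the root of a subtree of the conflict graph with the following properties:

- its depth is at most $2k-2$;
- it contains every edge at each of its noisy vertices;
- each of its clean vertices has exactly one child.

The noisy vertices of this subtree form a set $A$, and the clean ones can be viewed as the edges of a tree on $A$. Hence $\sigma(A)=1$, while $\sigma(A')\le0$ for every proper subset $A'$. By Proposition 1(a), $A\subset A_*$. So every minimizer fits every $k$-forced noisy sample. Define $k$-forced clean samples symmetrically; these are always fitted as well.

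Let $O\subset\mathcal X$ consist of the points $x$ such that $\Box(x)$ contains no $k$-forced noisy sample. Define $O'$ in the same way using clean samples. On the limiting tree, the numbers of such samples are Poisson with means $s_k$ and $s_k'$, where $s_0=s_0'=0$ and
$$s_{k+1}=b\exp(-ae^{-s_k}),\qquad s'_{k+1}=a\exp(-be^{-s'_k}).$$
Induction gives $s'_k\ge s_k$. The sequence $s_k$ increases to the smallest solution of (5.1), which is $s$.

Put $h(x)=|\Box(x)\cap O|$ and $h'(x)=|\Box(x)\cap O'|$. Lemma 11 gives $\mathbb E\rho_X(O)\to e^{-s_k}$. Its statement for two extra vertices identifies the first two moments of $h$ and $h'$. It follows that
$$\Xi=\|h-e^{-s_k}\|_{L^1(\rho_X)}+\|h'-e^{-s'_k}\|_{L^1(\rho_X)}$$
satisfies $\mathbb E\,\Xi\to0$.

Let $S$ be the error set of any $f\in\Delta$. Because forced samples are fitted, (A.6) gives $\mathcal X\setminus O\subset S^+$ and $S^-\subset O'$. By (A.6) again, every pair in $S^-\times O$ at distance at most $1/2$ belongs to $O'\times(O\cap S^+)$. Fubini's theorem gives
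$$\int_{S^-}h\,d\rho_X\le\int_{O\cap S^+}h'\,d\rho_X.$$
Since $s'_k\ge s_k$ and $s_k<1$, this implies $\rho_X(S^-)\le\rho_X(O\cap S^+)+e\,\Xi$. Therefore
$$\mathcal E^\delta(f)=p\,\rho_X(S^+)-q\,\rho_X(S^-)\ge p\,\rho_X(\mathcal X\setminus O)-e\,\Xi.$$
The right side does not depend on $f$. Taking expectations, and then letting $d\to\infty$ followed by $k\to\infty$, gives
$$\liminf\mathbb E\inf_\Delta\mathcal E^\delta\ge p(1-e^{-s}).\qquad∎$$
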